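# Exact Interpretation of Tanh, GELU and SiLU Networks Hidden behind APIs: A Worst-Case Lower Bound of the Order of Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a piecewise linear model is served through an API, the decision features of a prediction can be computed exactly without recovering the model. We show that this fails for six standard smooth activations: sigmoid, tanh, softplus, SiLU, Mish and GELU. For fully connected networks of any depth and any uniform width of at least 4, with $P$ parameters, computing the exact input gradient at a single instance takes $\Theta(P)$ queries in the worst case. Up to a constant factor, this is the cost of determining the entire function. The lower bound holds for adaptive randomized algorithms that receive exact real answers and need to succeed only with positive probability. For sigmoid and tanh networks with $d$ inputs and one hidden layer of $n$ neurons, it holds under every parameter distribution with a density. There, $nd/2$ adaptive or $nd$ non-adaptive queries are necessary, while $n(d+2)+2$ suffice. The proofs extract a difference rule with constant coefficients from any successful algorithm, and then apply functional transcendence. The bounds concern exact computation, not approximation.

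## I. Introduction

Users of a cloud classifier see its predictions but not its parameters, so any explanation they compute must be built from queries. Cong et al. [1] showed that for piecewise linear models such an explanation can be exact. Their method, `OpenAPI`, returns the *decision features* of an instance, that is, the gradient of the log-odds at that instance. It makes $d+1$ queries per iteration on inputs of dimension $d$, and stops once its samples fit inside one linear region. It never needs to learn the rest of the model.

Many current networks replace ReLU by a smooth activation such as GELU or SiLU, and have no linear regions. This alone does not rule out a cheap exact method. Polynomials have exact difference formulas. GELU, SiLU and softplus satisfy the exact identity $\sigma(t)-\sigma(-t)=t$. An adaptive algorithm can also learn some weights first, and then place its queries so that unwanted terms cancel. Since the answer consists of only $d$ numbers, counting dimensions gives a lower bound of only about $d$.

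*Can one prediction of a smooth network be interpreted exactly with far fewer queries than it takes to steal the network?* In this paper we give a negative answer for sigmoid, tanh, softplus, SiLU, Mish and GELU.

Our main result, Theorem 2, concerns networks with one of these activations, $L\ge1$ hidden layers of width $n\ge4$, and $P$ parameters. We construct a distribution on such networks under which, at every instance, any algorithm with fewer than $P/360$ queries is exact with probability zero. By a known argument, $P+1$ random queries determine the entire function. For example, when $d=1$ and $L\ge 2$, a single scalar derivative costs $\Theta(Ln^2)$ queries in the worst case.

That distribution is supported on a special family of networks. For one hidden layer of sigmoid or tanh neurons, Theorem 1 applies to every parameter distribution with a density, and has much better constants. At $d=784$ and $n=256$ it requires more than 100,000 queries. On a deeper ReLU network with a first layer of the same size, `OpenAPI` used about 8,500 queries on average [1].

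Section II reviews related works and Section III defines the problem. Section IV proves the lower bounds. Section V examines their tightness and scope, and Section VI concludes.

## II. Related Works

Four lines of work bear on our question.

First, **perturbation methods** such as `LIME` [2] and `ZOO` [3] approximate local behavior from queries. For piecewise linear models, Chu et al. [4] compute exact decision features from the parameters, and Cong et al. [1] compute them from the API alone. Milli et al. [5] also use the exactness of small finite differences on ReLU networks. These guarantees all rest on local linearity.

Second, **extraction and identification methods** recover a whole model [5], [6]. Sontag [7] showed that $2P+1$ generic experiments distinguish the behaviors of an analytic family with $P$ parameters, and Amir et al. [8] generalized this as the finite witness theorem. Grohs and Trödler [9] apply it to networks with tanh and other analytic activations. Our upper bound is an instance of this known principle. These works do not address whether a single gradient is cheaper than the whole function.

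Third, **parameter-shift rules** compute exact derivatives of quantum circuits from finitely many values [10], and their optimal cost has been studied [11]. There the unknown function lies in a known linear space, while a network depends nonlinearly on its hidden weights. We know of no earlier lower bound on exact network gradients that grows with the number of parameters.

Last, **functional transcendence** provides our tools. We use Ax's theorem [12] directly for five activations. For GELU we adapt Ax's method of flat differential forms, in the spirit of its extension to principal connections by Blázquez-Sanz et al. [13]. That proof ends with the classical calculation showing that the Gaussian integral is not elementary. Our passage to a set on which Lagrange multipliers are constant is modeled on the fibers of Gauss maps [14].

## III. Problem Definition

Consider a two-class model whose API returns probabilities $(y_1,y_2)$ at any $x\in\mathbb R^d$. Equivalently, a **query** returns the log-odds $f(x)=\ln(y_1/y_2)$ as an exact real number, as in the analysis of [1]. The **decision features** of an instance $x^0$ are $\nabla f(x^0)$. For piecewise linear models this is the vector $D_1$ of [1]. Our lower bounds extend to more classes by using the logits $(f,0,\dots,0)$.

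The function $f$ is a fully connected network with $L$ hidden layers of width $n$, activation $\sigma$, and an affine output. It has
$$P=n(d+2)+1+(L-1)n(n+1)$$
parameters. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The **standard activations** are

- sigmoid, $s(t)=1/(1+\exp(-t))$, and $\tanh t$;
- softplus, $\ln(1+\exp t)$;
- SiLU, $t\,s(t)$, and Mish, $t\tanh(\ln(1+\exp t))$;
- GELU, $t\,\Phi(t)$.

**Definition 1.** A *$Q$-query algorithm* makes at most $Q$ queries and outputs a vector. Each of its actions is a Borel function of $x^0$, a random seed and the earlier answers. It is *non-adaptive* if its sequence of query points does not depend on the answers, although its stopping time may. It is *exact* on $f$ if it outputs $\nabla f(x^0)$.

The algorithm may know the architecture and the distribution of $f$, and its computation is unlimited. An algorithm without a fixed budget is covered by cutting it off after $Q$ queries. In this terminology, `OpenAPI` is non-adaptive.

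Throughout, "analytic" means real analytic. We use two standard facts about an analytic function that is not identically zero on a connected analytic manifold. Its zero set has measure zero, and it is covered by countably many connected analytic hypersurfaces. A single point counts as a manifold of positive measure.

## IV. Lower Bounds

In this section, we first turn a successful algorithm into a difference rule that holds on a large set of parameters. We then show that a single neuron has little room to move while satisfying such a rule. Last, we combine the two facts for shallow and for deep networks.

### A. From an Algorithm to a Difference Rule

The important point in the next lemma is that the coefficients $\lambda_s$ do not vary with the parameters. This will let us study each neuron separately.

**Lemma 1.** *Let $f_\theta(x)$ be analytic in $(\theta,x)\in\mathbb R^N\times\mathbb R^d$, and put $G(\theta)=\nabla_x f_\theta(x^0)$. Suppose a deterministic $Q$-query algorithm is exact for all $\theta$ in a Borel set $S$ of positive measure. Then there are points $x^1,\dots,x^q$, $q\le Q$, with the following property. For every $e\in\mathbb R^d$ there are a nonempty connected analytic submanifold $Z\subseteq\mathbb R^N$ and constants $\lambda_1,\dots,\lambda_q$ such that each $f_\theta(x^s)$ is constant on $Z$ and*
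$$\sum_{s=1}^q\lambda_s\nabla_\theta f_\theta(x^s)=\nabla_\theta\big(e\cdot G(\theta)\big)\qquad\text{for all }\theta\in Z. \tag{1}$$
*Moreover, $\dim Z\ge N-2Q$. If the algorithm is non-adaptive, we can take $\dim Z\ge N-Q$.*

*Proof.* Pad the algorithm to exactly $Q$ queries. We follow its run while maintaining a list $x^1,\dots,x^q$ of some of its queries and a connected analytic submanifold $M$ of dimension $N-q$ such that

- all answers so far are constant on $M$;
- the vectors $\nabla_\theta f_\theta(x^s)$ form a basis of the normal space at each point of $M$;
- $S\cap M$ has positive measure in $M$.

Initially $M=\mathbb R^N$. The next query $x$ is the same for all $\theta\in M$. If $f_\theta(x)$ is constant on $M$, we change nothing. Otherwise its differential on $M$ vanishes only on a null set. Hence $S$ has positive measure in some coordinate box of $M$ that has $f_\theta(x)$ as one coordinate. By Fubini's theorem, $S$ has positive measure in some level set of this coordinate. We replace $M$ by that level set and append $x$ to the list.

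At the end, the output is constant on $M$ and equals $G$ on $S\cap M$. By analyticity, $G$ is constant on $M$. So $\nabla_\theta(e\cdot G)$ is normal to $M$, and (1) holds on $M$ with an analytic coefficient map $\lambda:M\to\mathbb R^q$. Near a point where $\lambda$ has maximal rank, its level sets are submanifolds of dimension at least $N-2q$. Let $Z$ be a connected piece of one of them.

Now let the algorithm be non-adaptive. The map from $\theta$ to the $Q$ answers has its maximal rank $q$ outside a null set. So $S$ has positive measure in some box with analytic coordinates $(y,z)$, where $y$ consists of $q$ of the answers and the other answers depend only on $y$.

For a set of $y$ of positive measure, $S$ has positive measure in the slice at $y$, and then $G$ is constant on that slice. Thus $\partial G/\partial z$ vanishes on a set of positive measure, and hence on the whole box. Therefore $e\cdot G=g(y)$ for an analytic $g$. Any slice serves as $Z$, with $\lambda=\nabla g(y)$. ∎

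### B. Rigid Functions

For vectors $v_1,\dots,v_q$, denote by $\mathcal V$ the finite set of all vectors $v_s$ and $v_s\pm v_{s'}$. The part of (1) that belongs to one neuron will have the form (2) below.

**Definition 2.** An analytic function $\rho:\mathbb R\to\mathbb R$ is *rigid* if the following holds. Let $w:B\to\mathbb R^m$ be an analytic map on an open ball, whose Jacobian has rank $k$ at some point. Suppose that constant vectors $v_1,\dots,v_q,e\in\mathbb R^m$ and constants $c,\lambda_1,\dots,\lambda_q\in\mathbb R$ satisfy
$$\sum_{s=1}^q\lambda_s\,\rho'(v_s\cdot w+c)\,v_s=e\qquad\text{on }B. \tag{2}$$
Then $e$ is a linear combination of at most $m-k$ elements of $\mathcal V$.

The identity $\sigma(t)-\sigma(-t)=t$ prevents GELU, SiLU and softplus from being rigid. We get around it by pairing neurons into the function $\sigma(t+1)-\sigma(t)$.

Denote by $K$ the fraction field of the complex-valued analytic functions on $B$. We use the following case of Ax's theorem.

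**Ax's theorem** [12, Theorem 3]. *Let $t_1,\dots,t_r$ be analytic functions on $B$ such that no nontrivial rational linear combination of them is constant. Then the transcendence degree of $\mathbb C(t_1,\dots,t_r,\exp t_1,\dots,\exp t_r)$ over $\mathbb C$ is at least $r$ plus the maximal rank of the Jacobian of $(t_1,\dots,t_r)$.*

**Lemma 2.** *Let $\rho$ be analytic with $\rho'(t)=R_0(\exp t)+tR_1(\exp t)$, where $R_0,R_1$ are rational functions that vanish at both $0$ and $\infty$. Then $\rho$ is rigid.*

*Proof.* Assume (2), and put $t_s=v_s\cdot w+c$ and $u_s=\exp t_s$. Let $\Gamma$ be the rational span of the $v_s$, and let $\Gamma_0=\{v\in\Gamma: v\cdot w\text{ is constant}\}$. Denote by $m_1$ and $m_0$ the dimensions of the real spans of $\Gamma$ and $\Gamma_0$. Reorder so that $v_1,\dots,v_r$ form a rational basis of $\Gamma/\Gamma_0$.

The field $K_0=\mathbb C(t_1,\dots,t_r)$ contains every $t_s$ and has transcendence degree at most $m_1-m_0$. The Jacobian of $(t_1,\dots,t_r)$ has the same rank as that of $(t_1,\dots,t_q)$, which is somewhere at least $k-(m-m_1)$. Let $p$ be the transcendence degree of $K_0(u_1,\dots,u_r)$ over $K_0$. Ax's theorem gives $p\ge r+k-(m-m_1)-(m_1-m_0)$, that is,
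$$m_0+r-p\le m-k. \tag{3}$$

Reorder again so that $u_1,\dots,u_p$ form a transcendence basis. Assign them rationally independent real values. This defines a monomial valuation $\nu$ on $K_0(u_1,\dots,u_p)$ that is trivial on $K_0$. Some positive power of each $u_s$ is a constant times a Laurent monomial in $u_1,\dots,u_r$. So $K_0(u_1,\dots,u_q)$ is a finite extension, and we extend $\nu$ to it.

If $\sum_s n_sv_s\in\Gamma_0$ with integers $n_s$, then $\prod_s u_s^{n_s}$ is constant, so $\sum_s n_s\nu(u_s)=0$. Hence $v_s\mapsto\nu(u_s)$ defines a $\mathbb Q$-linear map $\Gamma/\Gamma_0\to\mathbb R$. Its rank is at least $p$, so its kernel has dimension at most $r-p$. By (3), the real span $U$ of $\{v_s:\nu(u_s)=0\}$ has dimension at most $m-k$.

It remains to show that $e\in U$. For a real vector $a\perp U$, Equation (2) gives
$$a\cdot e=\sum_{s:\ \nu(u_s)\ne0}\lambda_s(a\cdot v_s)\big(R_0(u_s)+t_sR_1(u_s)\big).$$
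Since $R_0,R_1$ vanish at $0$ and $\infty$, and $t_s\in K_0$, every nonzero term on the right has positive valuation. A nonzero constant has valuation zero, so $a\cdot e=0$. ∎

For GELU we need a substitute for Ax's theorem. We work in the $K$-vector space $\Omega$ of Kähler differentials of $K$ over $\mathbb C$. Recall that elements $a_i\in K$ are algebraically independent over $\mathbb C$ if and only if the forms $\mathrm da_i$ are linearly independent over $K$. For a real-valued analytic function $t$ on $B$, put
$$\omega(t)=\mathrm d\Phi(t)-\varphi(t)\,\mathrm dt .$$
This form need not vanish, because $\mathrm d$ respects only algebraic relations.

**Lemma 3.** *Let $t_1,\dots,t_r$ be nonconstant real-valued analytic functions on $B$, with $t_i\ne\pm t_j$ for $i\ne j$. Then $\omega(t_1),\dots,\omega(t_r)$ are linearly independent over $K$.*

*Proof.* Write $\Phi_i,\varphi_i,\omega_i$ for $\Phi(t_i),\varphi(t_i),\omega(t_i)$, and define
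$$\eta_i=\frac{\mathrm d\varphi_i}{\varphi_i}+t_i\,\mathrm dt_i,\qquad \xi_i=\omega_i-\Phi_i\eta_i .$$
Each partial derivative $D$ on $B$ induces an additive operator on $\Omega$ by $\mathcal L_D(a\,\mathrm db)=(Da)\,\mathrm db+a\,\mathrm d(Db)$. Call a form *flat* if every $\mathcal L_D$ annihilates it. From $D\Phi_i=\varphi_iDt_i$ and $D\varphi_i=-t_i\varphi_iDt_i$ we get $\mathcal L_D\eta_i=0$ and $\mathcal L_D\omega_i=(D\Phi_i)\eta_i$. So $\eta_i$ and $\xi_i$ are flat. Their exterior derivatives are
$$\mathrm d\eta_i=0,\qquad \mathrm d\xi_i=\eta_i\wedge\xi_i .$$
If a flat form is a $K$-linear combination of independent flat forms, then applying the $\mathcal L_D$ shows that the coefficients lie in $\mathbb C$.

Assume that the $\omega_i$ are dependent. Then the $\xi_i$ are dependent modulo the $K$-span $E$ of the $\eta_i$. Let $\xi_1,\dots,\xi_p$ be a minimal dependent subfamily modulo $E$. By the preceding remark,
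$$\sum_{i=1}^pc_i\xi_i=\eta, \tag{4}$$
where $c_1=1$, all $c_i\in\mathbb C\setminus\{0\}$, and $\eta$ is a $\mathbb C$-linear combination of $\eta_1,\dots,\eta_r$. Taking the exterior derivative and eliminating $\xi_1$ gives
$$\eta_1\wedge\eta+\sum_{i=2}^pc_i(\eta_i-\eta_1)\wedge\xi_i=0 .$$
Since $\xi_2,\dots,\xi_p$ are independent modulo $E$, we obtain $\eta_1\wedge\eta=0$ and $\eta_i=\eta_1$ for $i\le p$.

A nonconstant real-valued analytic function $g$ takes an interval of values, so $g$ and $\exp g$ are algebraically independent. Taking $g=-t_1^2/2$ shows that $\eta_1\ne0$. Hence $\eta=b\eta_1$, and $b\in\mathbb C$ by flatness. Taking $g=(t_1^2-t_i^2)/2$ shows that $\eta_i=\eta_1$ forces this $g$ to be constant. With $z=t_1^2/2$, we therefore have $t_i^2=2z+\kappa_i$ for distinct constants $\kappa_i$, and the ratios $k_i=\varphi_i/\varphi_1$ are constant.

Put $\Psi=b+\sum_{i\le p}c_i\Phi_i$ and $R=\Psi/\varphi_1$. Equation (4) says that $\sum_ic_i\omega_i=\Psi\eta_1$. Using $\mathrm dt_i=\mathrm dz/t_i$, this becomes
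$$\mathrm dR=\Big(R+\sum_{i=1}^p\frac{c_ik_i}{t_i}\Big)\mathrm dz .$$
So $R$ is algebraic over $\mathbb C(z)$ and satisfies $R'=R+\sum_ic_ik_i/t_i$, where the prime is $d/dz$.

The normalized trace commutes with $d/dz$, so this equation also has a solution in $\mathbb C(z,t_1,\dots,t_p)$. As the $\kappa_i$ are distinct, this field is the direct sum of the lines $\mathbb C(z)\prod_{i\in I}t_i$ over $I\subseteq\{1,\dots,p\}$. Each line is stable under $d/dz$. The component $t_1T(z)$ of the solution therefore satisfies
$$2zT'+(1-2z)T=1 .$$
No rational function $T$ does so. A pole of order $j$ at $z_0\neq0$ gives the left side a pole of order $j+1$. A pole of order $j$ at $0$ survives, with its leading coefficient multiplied by $1-2j$. A nonzero polynomial makes the left side nonconstant, and $T=0$ fails too. ∎

We can now treat all six activations.

**Lemma 4.** *Sigmoid and tanh are rigid. For every standard activation $\sigma$, the function $\rho(t)=\sigma(t+1)-\sigma(t)$ is rigid.*

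*Proof.* With $u=\exp t$, the derivatives of sigmoid and tanh are $u/(1+u)^2$ and $4u^2/(1+u^2)^2$. Lemma 2 applies to both. For the second claim there are two cases.

Case 1: $\sigma$ is not GELU. Then $\sigma'=R_0(u)+tR_1(u)$ with rational $R_0,R_1$, where $R_0$ is finite at $0$ and $\infty$, and $R_1$ vanishes at both. For sigmoid, tanh and softplus this is immediate. SiLU and Mish have the form $tR_0(u)$ with $R_0$ finite at $0$ and $\infty$, so $R_1=uR_0'(u)$. Writing $\alpha=\exp 1$, we have
$$\rho'(t)=\big[R_0(\alpha u)-R_0(u)+R_1(\alpha u)\big]+t\big[R_1(\alpha u)-R_1(u)\big],$$
and Lemma 2 applies.

Case 2: $\sigma$ is GELU. Splitting each term of (2) in two gives
$$\sum_i\mu_i\sigma'(t_i)\tilde v_i=e,\qquad \sum_i\mu_i\tilde v_i=0,$$
where each $\tilde v_i$ is one of the $v_s$ and $t_i-\tilde v_i\cdot w$ is constant. By the chain rule, $H=\sum_i\mu_i\sigma(t_i)-e\cdot w$ is constant on $B$. In $\Omega$ we have $\mathrm d\sigma(t)=\sigma'(t)\,\mathrm dt+t\,\omega(t)$, so
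$$0=\mathrm dH=\sum_i\mu_i\,t_i\,\omega(t_i).$$
The form $t\,\omega(t)$ vanishes for constant $t$ and is unchanged by $t\mapsto-t$. Group the nonconstant $t_i$ into classes of functions that agree up to sign. By Lemma 3, the $\mu_i$ sum to zero in each class.

The function $\tau=\sigma'-\frac12$ is odd, and $e=\sum_i\mu_i\tau(t_i)\tilde v_i$. A class with representative $j$ and members $t_i=\varepsilon_it_j$, $\varepsilon_i=\pm1$, contributes
$$\tau(t_j)\sum_i\mu_i\varepsilon_i\tilde v_i=\tau(t_j)\sum_i\mu_i(\varepsilon_i\tilde v_i-\tilde v_j).$$
Evaluating at any point of $B$ thus writes $e$ as a combination of the vectors $\varepsilon_i\tilde v_i-\tilde v_j$ and of those $\tilde v_i$ whose $t_i$ is constant. Up to sign, all these vectors belong to $\mathcal V$. Each has a constant inner product with $w$, so it is orthogonal to the image of the Jacobian of $w$. They therefore span a space of dimension at most $m-k$. ∎

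### C. Networks with One Hidden Layer

Given points $x^1,\dots,x^q$, put $v_s=x^s-x^0$. Call $e\in\mathbb R^d$ **generic** if $e_1\ne0$ and $e$ lies in no proper subspace spanned by elements of $\mathcal V$. Generic vectors exist because $\mathcal V$ is finite. If $\rho$ is rigid and the right side of (2) is a nonzero multiple of a generic vector, then $k=0$.

**Theorem 1.** *Let $\sigma$ be sigmoid or tanh, and draw the parameters of*
$$f(x)=a_0+\sum_{j=1}^na_j\sigma(w_j\cdot x+b_j)$$
*from any distribution with a density. Fix any $x^0$. If a $Q$-query algorithm is exact with positive probability, then $Q\ge nd/2$. If it is also non-adaptive, then $Q\ge nd$.*

*Proof.* The substitution $c_j=b_j+w_j\cdot x^0$ preserves Lebesgue measure. By Fubini's theorem we can fix the seed and all $a_j,c_j$, with $a_j\ne0$, so that the algorithm is exact on a set of $(w_1,\dots,w_n)\in\mathbb R^{nd}$ of positive measure.

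Apply Lemma 1 with a generic $e$. Since $G=\sum_ja_j\sigma'(c_j)w_j$, the block of (1) belonging to $w_j$ reads
$$\sum_s\lambda_s\sigma'(v_s\cdot w_j+c_j)\,v_s=\sigma'(c_j)\,e .$$
Here $\sigma'(c_j)>0$. By rigidity, the map $w_j:Z\to\mathbb R^d$ has rank zero everywhere. This holds for all $j$, so $\dim Z=0$. The dimension bounds of Lemma 1 give both claims. ∎

### D. Networks of Any Depth

Deeper neurons see features of the input instead of the input itself, so we can no longer make the right side of (2) generic. Instead we choose features whose derivative is not a combination of few of their values.

The first lemma is a form of the principle in [7], [8]. We include its short proof.

**Lemma 5.** *Let $F(\theta,z)$ be analytic on $\mathbb R^N\times\mathbb R^{N'}$. For almost every $(z_1,\dots,z_{N+1})$, each $\theta$ with $F(\theta,z_i)=0$ for all $i$ satisfies $F(\theta,\cdot)\equiv0$.*

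*Proof.* The set $O=\{\theta:F(\theta,\cdot)\not\equiv0\}$ is open. Let $M\subseteq O$ be a connected analytic submanifold, and pick a point of $M$. For almost every $z$, the function $F(\cdot,z)$ is nonzero at that point. Its zeros on $M$ are then covered by countably many connected submanifolds of lower dimension. By induction, for almost every $z_1,\dots,z_i$, the common zeros in $O$ are covered by countably many submanifolds of $O$ of dimension at most $N-i$. For $i=N+1$ there are none. ∎

**Lemma 6.** *Let $g:\mathbb R\to\mathbb R$ be analytic and not a polynomial, and fix $\zeta_0\in\mathbb R$. For almost every $(\beta,b)\in\mathbb R^{2m}$, the curve $h(\zeta)=(g(\beta_i\zeta+b_i))_{i\le m}$ has the following property: $h'(\zeta_0)$ is not a linear combination of fewer than $m/2$ vectors of the form $h(\zeta)-h(\zeta_0)$.*

*Proof.* After shifting each $b_i$ we may assume $\zeta_0=0$. Let $p$ be the largest integer below $m/2$, so that $2p+1\le m$. For $(\mu,\zeta)\in\mathbb R^{2p}$ and scalars $\beta,b$, put
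$$F(\mu,\zeta;\beta,b)=\sum_{j=1}^p\mu_j\big(g(\beta\zeta_j+b)-g(b)\big)-\beta g'(b).$$
By Lemma 5, it suffices to show that $F(\mu,\zeta;\cdot)$ never vanishes identically.

Suppose it does. Differentiate $k\ge1$ times in $\beta$ at $\beta=0$. As $g^{(k)}\not\equiv0$, the sum $\sum_j\mu_j\zeta_j^k$ equals $1$ for $k=1$ and $0$ for $k\ge2$. Hence $\sum_j\mu_jT(\zeta_j)=T'(0)$ for every polynomial $T$ with $T(0)=0$. This is false for $T(t)=t\prod_{j:\zeta_j\ne0}(t-\zeta_j)$. ∎

We now construct the hard networks. Let $m=\lfloor(n-1)/3\rfloor$ and $\rho(t)=\sigma(t+1)-\sigma(t)$. Writing $\sigma^{\circ l}$ for the $l$-fold composition, define the **features**
$$h_1(x)=x,\qquad h_l(x)=\big(\sigma^{\circ(l-1)}(\beta_ix_1+b_i)\big)_{i\le m}\quad(2\le l\le L),$$
and the **accumulators**
$$A_l(x)=\sigma\big(A_{l-1}(x)\big)+\sum_{j=1}^m\rho\big(w_{lj}\cdot h_l(x)+\gamma_{lj}\big),$$
where the first term is omitted for $l=1$. Put $f=A_L$.

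This is a network of the required architecture. Layer $l$ uses $2m$ neurons for the copies of $\rho$, at most one for $\sigma(A_{l-1})$, and at most $m$ for $h_{l+1}$. Thus $A_l$ is a linear function of at most $3m+1\le n$ outputs of layer $l$. Denote by $\mathcal D$ the distribution of $f$ when all entries of $\beta,b,w,\gamma$ are independent standard Gaussians.

**Theorem 2.** *Let $\sigma$ be a standard activation, $d,L\ge1$ and $n\ge4$. Fix any $x^0$. If a $Q$-query algorithm is exact with positive probability for $f\sim\mathcal D$, then*
$$Q\ \ge\ \frac{md}{2}+\frac{(L-1)m^2}{8}\ \ge\ \frac{P}{360}.$$

*Proof.* Make the measure-preserving substitution $c_{lj}=\gamma_{lj}+w_{lj}\cdot h_l(x^0)$. Each $A_l(x^0)$ then depends only on $c$. Put
$$\delta_l(x)=\prod_{i=l}^{L-1}\sigma'(A_i(x)),\qquad \kappa_{lj}=\delta_l(x^0)\,\rho'(c_{lj}).$$
Both $\sigma$ and $\rho$ are nonconstant, so $\kappa_{lj}$ is a product of analytic functions of $c$ that are not identically zero. Hence all $\kappa_{lj}\neq0$ for almost every $c$.

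Each $\sigma^{\circ l}$ is nonconstant and bounded on $(-\infty,0]$, so it is not a polynomial. Hence, for almost every $(\beta,b)$, all of $h_2,\dots,h_L$ satisfy Lemma 6 at $\zeta_0=x_1^0$.

By Fubini's theorem we can fix such $c,\beta,b$ and a seed so that the algorithm is exact on a set of $w$ of positive measure. The number of remaining parameters is $N=md+(L-1)m^2$.

Apply Lemma 1 with a generic $e$, and put $v_{ls}=h_l(x^s)-h_l(x^0)$. The chain rule gives $e\cdot G=\sum_{l,j}\kappa_{lj}\,w_{lj}\cdot\partial_eh_l(x^0)$, where $\partial_e$ is the derivative in direction $e$. So the block of (1) belonging to $w_{lj}$ is
$$\sum_s\lambda_s\,\delta_l(x^s)\,\rho'(v_{ls}\cdot w_{lj}+c_{lj})\,v_{ls}=\kappa_{lj}\,\partial_eh_l(x^0). \tag{5}$$

The factors $\delta_l(x^s)$ may vary on $Z$, so we treat the layers from the top down. We construct connected analytic submanifolds $Z=Z_L\supseteq\dots\supseteq Z_1$ with two properties:

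- the weights of all layers above $l$ are constant on $Z_l$;
- $A_i(x^s)$ is constant on $Z_l$ for all $i\ge l$ and all $s$.

For $l=L$ these hold by Lemma 1. On $Z_l$, every $\delta_l(x^s)$ is constant, so (5) has the form (2).

Let $l\ge2$, and suppose $w_{lj}$ has rank $k$ at some point of $Z_l$. By Lemma 4, the right side of (5) is a combination of at most $2(m-k)$ of the vectors $v_{ls}$. It is also a nonzero multiple of $\partial h_l/\partial x_1$ at $x^0$, because $\kappa_{lj}e_1\ne0$. Lemma 6 gives $2(m-k)\ge m/2$, that is, $k\le3m/4$.

The map $(w_{l1},\dots,w_{lm})$ thus has rank at most $3m^2/4$ on $Z_l$. Let $Z_{l-1}$ be a connected piece of a level set of this map, near a point of maximal rank. Then
$$\dim Z_{l-1}\ge\dim Z_l-3m^2/4 .$$
On $Z_{l-1}$, both $A_l(x^s)$ and the weights of layer $l$ are constant, so $\sigma(A_{l-1}(x^s))$ is constant. The level sets of $\sigma$ are discrete and $Z_{l-1}$ is connected, so $A_{l-1}(x^s)$ is constant too. This completes the construction.

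For $l=1$, the right side of (5) is $\kappa_{1j}e$ with $e$ generic. By rigidity, every $w_{1j}$ has rank zero on $Z_1$. All other weights are constant there, so $\dim Z_1=0$. Consequently,
$$md+(L-1)m^2-2Q\ \le\ \dim Z\ \le\ \tfrac34(L-1)m^2,$$
which is the first inequality.

For the second, $n\ge4$ implies $n\le6m$, and so
$$P\le\tfrac{13}4nd+\tfrac54(L-1)n^2\le 20md+45(L-1)m^2\le360\Big(\frac{md}{2}+\frac{(L-1)m^2}{8}\Big).\qquad∎$$

The distribution $\mathcal D$ depends on neither $x^0$ nor the algorithm. The bound therefore also holds when $x^0$ is drawn independently from a continuous distribution, which is the assumption under which `OpenAPI` succeeds.

## V. Tightness and Scope

In this section we ask whether the bounds are tight, and which activations escape them.

### A. Are the Bounds Tight?

The following consequence of the principle in [7], [8] matches them.

**Theorem 3.** *For any analytic activation and any network $f$ of a known architecture with $P$ parameters, $P+1$ independent Gaussian queries determine $f$, and hence $\nabla f(x^0)$, with probability one.*

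*Proof.* Apply Lemma 5 to $F(\theta,x)=f_\theta(x)-f(x)$. Almost surely, every network that agrees with $f$ at the queries equals $f$ everywhere. ∎

This bounds queries only, and we claim no efficient way to find a consistent network. Together with Theorem 2, it shows that the worst-case cost of one exact interpretation is $\Theta(P)$ for the standard activations and $n\ge4$. In the setting of Theorem 1, the non-adaptive cost lies between $nd$ and $n(d+2)+2$, so it is determined up to a factor $1+O(1/d)$. For adaptive algorithms a gap of about a factor of two remains when $d$ is large.

### B. Which Activations Escape?

ReLU escapes. Under any distribution of piecewise linear models for which $x^0$ is almost surely interior to a linear region, $d+1$ queries with a small enough step are exact with probability arbitrarily close to one.

Being close to ReLU does not help. The function $\ln(1+\exp(\beta t))/\beta$ is uniformly within $(\ln2)/\beta$ of ReLU. After rescaling the weights, it gives the same networks as softplus. The $\Theta(P)$ bound thus holds for every $\beta>0$.

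Among analytic activations, only polynomials avoid a dependence on the width.

**Theorem 4.** *Let $\sigma:\mathbb R\to\mathbb R$ be analytic and $L=1$. If $\sigma$ is a polynomial of degree $k$, then $kd+1$ queries suffice for an exact answer. Otherwise there is a distribution of width-$n$ networks under which, at every $x^0$, exactness with positive probability requires at least $n/2$ queries.*

*Proof.* In the first case, interpolate $f$ along the $d$ axis-parallel lines through $x^0$.

In the second case, let $f(x)=a_0+a\cdot h(x_1)$, with $h$ as in Lemma 6 for $g=\sigma$ and $m=n$, and with all parameters Gaussian. By Fubini's theorem, fix a seed and a pair $(\beta,b)$ satisfying Lemma 6 such that the algorithm is exact on a set of $(a_0,a)$ of positive measure. Apply Lemma 1 with $e=(1,0,\dots,0)$. Equation (1) gives $\sum_s\lambda_s=0$ and $\sum_s\lambda_sh(x_1^s)=h'(x_1^0)$. So $h'(x_1^0)$ is a combination of the $q$ vectors $h(x_1^s)-h(x_1^0)$, and Lemma 6 gives $Q\ge q\ge n/2$. ∎

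## VI. Conclusions

We studied how far exact interpretation through an API extends beyond piecewise linear models. For six standard smooth activations, at any depth and any width of at least 4, interpreting one prediction exactly has the same worst-case query complexity as determining the whole function, up to a constant factor. Finite differences still approximate the gradient with $d+1$ queries. The expensive part is exactness, which is what distinguishes `OpenAPI` from earlier perturbation methods.

Three questions remain open. The first is whether adaptivity can save the factor of two in Theorem 1. The second is whether the $\Omega(P)$ bound for deep networks holds under every parameter distribution with a density. The third is whether it holds for every non-polynomial analytic activation, including the tanh approximation of GELU, for which we have only Theorem 4.
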